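\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}

\title{A Sample-Path Proof of the Regret and\\ Zero-Violation Guarantees of Triple-Q}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wei, Liu and Ying that
Triple-Q, a model-free algorithm for episodic Constrained Markov Decision
Processes (CMDPs), has regret
$\tilde{\mathcal O}(\frac1\delta H^4\sqrt{SA}\,K^{4/5})$ and, for large $K$,
zero constraint violation. The algorithm, its parameters and the hypotheses are
unchanged, and every bound is at least as strong as the original one, constants
included. Apart from one union bound, the analysis takes place on a fixed
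sample path. A telescoping sum and an optimism argument yield a linear
inequality for each frame, and this inequality controls both the regret and the
virtual queue. The proof needs no linear program, no conditional drift estimate
and no moment generating function of the queue.
\end{abstract}

\section{Introduction}

A learning agent often has to collect reward while meeting a safety or budget
requirement, and CMDPs \cite{Alt99} are the standard model for this task. Early
regret bounds for unknown CMDPs, such as those in \cite{EMP20}, were for
algorithms that estimate the transition kernel. Wei, Liu and Ying \cite{WLY}
showed that neither such an estimate nor a simulator is necessary. Their
algorithm, Triple-Q, stores two Q-tables and one virtual queue. Over $K$
episodes it has regret of order $K^{4/5}$ and no cumulative constraint
violation.

The algorithm is simple, but its analysis takes eleven lemmas. It compares a
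linear program (LP) with a tightened LP, computes the conditional drift of the
queue twice, and bounds the moment generating function of the queue using a
result from \cite{Nee16}. The later analysis of non-stationary Triple-Q
\cite{WGSYZ23} follows the same route. A regret of order $\sqrt K$ is obtained
in \cite{GZS22}, but for a different algorithm, which uses least-squares value
iteration and clips its multiplier at a level computed from Slater's constant.
We know of no earlier simplification of the proof for Triple-Q itself.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Lemma numbers in the middle column refer to the arXiv
version of \cite{WLY}.}\label{ta:compare}
\medskip
\begin{tabular}{lll}
\toprule
Task & Original proof & This paper\\
\midrule
Baseline & LP and tightened LP (Lemma 1) & average of two inequalities\\
Estimation error & unrolled weights, table bounds (Lemmas 2, 7, 8)
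 & one telescoping sum\\
Optimism & three nested inductions (Lemmas 3, 9, 10)
 & same idea, as an invariant\\
Queue dynamics & two conditional drift bounds (Lemmas 4, 11)
 & inequality \eqref{eq:key}\\
Queue length & moment generating function (Lemmas 5, 6)
 & sign of the increment\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}

We prove the main theorem of \cite{WLY} in full, citing only the
Azuma--Hoeffding inequality. Two observations account for most of the savings
in Table~\ref{ta:compare}.
\begin{itemize}[leftmargin=*]
\item We compare the Q-values with the reward and utility \emph{actually
collected}, instead of with the value functions of the policies played. After
its denominator is cleared, the update rule telescopes. The resulting bound
holds on every sample path, and it also bounds the increments of the queue.
\item A frame is long enough to average out its initial states. So, on one
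event of high probability, optimism gives an inequality for every frame that
involves no conditional expectation. On this event a long queue \emph{cannot
increase at all}, and no stochastic stability argument is needed.
\end{itemize}

The other ingredients are known. The optimism argument is that of Jin et
al.\ \cite{JABJ18}, as extended in \cite{WLY} to the combined Q-function and
across frames. Our telescoping sum plays the role of the summation property of
the learning rates in \cite[Lemma 4.1]{JABJ18}. Mixing with a Slater policy and
squaring the queue update are standard \cite{Nee10} and are both used in
\cite{WLY}. Pathwise bounds on multipliers under Slater's condition are known
for dual subgradient methods \cite{NO09} and online convex optimization
\cite{NY17}, and hold with high probability for other primal-dual learners
\cite{CCK23,GSG23}. Drawing samples in advance is a familiar device in bandit
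theory \cite{LS20}.

\section{Problem Formulation}

The CMDP has $S$ states, $A$ actions and $H$ steps per episode. Each episode
starts from an independent state $x_1\sim\mu_0$. Action $a$ in state $x$ at
step $h$ yields a deterministic reward $r_h(x,a)\in[0,1]$, a deterministic
utility $g_h(x,a)\in[0,1]$, and a next state drawn from
$\mathbb P_h(\cdot|x,a)$. We write $\mathbb P_hf(x,a)$ for the mean of $f$
under this distribution.

The value functions of a (possibly randomized) Markov policy $\pi$ are given by
$V^\pi_{H+1}=W^\pi_{H+1}=0$ and
\begin{align*}
Q_h^\pi&=r_h+\mathbb P_hV_{h+1}^\pi, &
V_h^\pi(x)&=\textstyle\sum_a\pi_h(a|x)Q_h^\pi(x,a),\\
C_h^\pi&=g_h+\mathbb P_hW_{h+1}^\pi, &
W_h^\pi(x)&=\textstyle\sum_a\pi_h(a|x)C_h^\pi(x,a).
\end{align*}
All of them take values in $[0,H]$. Put $v^\pi=\E[V_1^\pi(x_1)]$ and
$w^\pi=\E[W_1^\pi(x_1)]$. Given $\rho\in[0,H]$, let $\pi^*$ maximize $v^\pi$
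subject to $w^\pi\ge\rho$, and let $v^*=v^{\pi^*}$. If episode $k$ starts at
$x_{k,1}$ and uses policy $\pi_k$, then
\begin{align*}
\mathrm{Regret}(K)&=\E\sum_{k=1}^K
 \left(V_1^{\pi^*}(x_{k,1})-V_1^{\pi_k}(x_{k,1})\right),&
\mathrm{Violation}(K)&=\E\sum_{k=1}^K\left(\rho-W_1^{\pi_k}(x_{k,1})\right).
\end{align*}

\begin{assumption}[Slater's condition]\label{as:slater}
Some policy $\pi^\circ$ has $w^{\pi^\circ}\ge\rho+\delta$, where $\delta>0$.
\end{assumption}

In particular, $\rho+\delta\le H$. The agent knows neither $\pi^\circ$ nor
$\delta$.

\section{Triple-Q}

We recall the algorithm of \cite{WLY}. Its parameters are
\[
\eta=K^{0.2},\quad \iota=128\log\big(\sqrt{2SAH}\,K\big),\quad
\epsilon=\frac{8\sqrt{SAH^6\iota^3}}{\eta},\quad
\alpha_t=\frac{\eta+1}{\eta+t},\quad b_t=\frac H4\sqrt{\iota\alpha_t}.
\]
(The parameter $\chi$ of \cite{WLY} equals $\eta$.) The episodes are divided
into $M=\eta^2$ frames of $n=\eta^3$ episodes each. As in \cite{WLY}, $M$ and
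$n$ are taken to be integers. The tables $Q_h,C_h$, $1\le h\le H$, start with
all entries equal to $H$, and $Q_{H+1}=C_{H+1}=0$ throughout. The virtual queue
starts at $Z_1=0$. Frame $T$ uses the multiplier $\lambda_T=Z_T/\eta$ and
proceeds as follows.

\begin{enumerate}[leftmargin=*]
\item \textbf{Play.} Let $Q_{k,h},C_{k,h}$ be the tables at the start of
episode $k$. In state $x_{k,h}$, the policy $\pi_k$ takes an action $a_{k,h}$
that maximizes $(Q_{k,h}+\lambda_TC_{k,h})(x_{k,h},\cdot)$.

\item \textbf{Update.} For $h=1,\dots,H$, let $(x,a)=(x_{k,h},a_{k,h})$. If
this is the $t$th visit to $(h,x,a)$ in the current frame, set
\begin{align*}
Q_h(x,a)&\leftarrow(1-\alpha_t)Q_h(x,a)
 +\alpha_t\big(r_h(x,a)+Q_{k,h+1}(x_{k,h+1},a_{k,h+1})+b_t\big),\\
C_h(x,a)&\leftarrow(1-\alpha_t)C_h(x,a)
 +\alpha_t\big(g_h(x,a)+C_{k,h+1}(x_{k,h+1},a_{k,h+1})+b_t\big).
\end{align*}

\item \textbf{End of frame.} After $n$ episodes, add $2H^3\sqrt\iota/\eta$ to
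every entry of $Q_1,\dots,Q_H$. Then, wherever $Q_h(x,a)\ge H$ or
$C_h(x,a)\ge H$, reset both entries to $H$. Finally set
\[Z_{T+1}=(Z_T+\rho+\epsilon-\bar C_T)^+,\]
where $\bar C_T$ is the average of $C_{k,1}(x_{k,1},a_{k,1})$ over the frame.
\end{enumerate}

In \cite{WLY} the updates are interleaved with play. This is the same
procedure, because within an episode each table is read before it is updated.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:slater} hold and let
$K\ge\big(16\sqrt{SAH^6\iota^3}/\delta\big)^5$. Then Triple-Q satisfies
\[
\mathrm{Regret}(K)\le\frac{13}{\delta}H^4\sqrt{SA\iota^3}\,K^{0.8},\qquad
\mathrm{Violation}(K)\le\frac{3H}{\delta}K^{0.8}-5\sqrt{SAH^6\iota^3}\,K^{0.8}.
\]
If also $K\ge e^{1/\delta}$, then $\mathrm{Violation}(K)\le0$ and
\[
\Pr\left(\sum_{k=1}^K\big(\rho-W_1^{\pi_k}(x_{k,1})\big)\le0\right)\ge1-K^{-15}.
\]
\end{theorem}

\begin{remark}
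This contains Theorem 1 of \cite{WLY}. There, the regret bound has the
additional term $4H^4\iota/K^{1.2}$, the failure probability is
$\tilde{\mathcal O}(e^{-K^{0.2}}+K^{-2})$, and our term $3HK^{0.8}/\delta$ is
replaced by the larger quantity
\[
\frac{54H^4\iota K^{0.6}}{\delta}\log\frac{16H^2\sqrt\iota}{\delta}
+\frac{4H\sqrt\iota}{\delta}K^{0.8}.
\]
\end{remark}

\section{Proof of the Main Theorem}

\subsection{Notation}

We measure all errors in the unit $\zeta=\epsilon/8$, so that
$K\zeta=\sqrt{SAH^6\iota^3}\,K^{0.8}$. Since $\iota\ge8$, the hypothesis on $K$
gives
\begin{equation}\label{eq:par}
\frac{8H^2\sqrt{SA\iota}}{\eta}\le\zeta\le\frac{\delta}{16}\le\frac H{16},
\qquad\text{and hence}\qquad \eta\ge128H\sqrt{SA}.
\end{equation}
We write $k\in T$ if episode $k$ lies in frame $T$. Let $\bar Q_T$ be the
average of $Q_{k,1}(x_{k,1},a_{k,1})$ over $k\in T$. Let $R_T,G_T\in[0,H]$ be
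the total reward and total utility collected in frame $T$, divided by $n$. The
queue update reads
\begin{equation}\label{eq:queue}
\lambda_{T+1}=(\lambda_T+\Delta_T/\eta)^+,
\qquad\text{where}\qquad \Delta_T=\rho+8\zeta-\bar C_T.
\end{equation}

We generate the transitions in advance. For each frame and each $(h,x,a)$, draw
a list $X_1,\dots,X_n$ from $\mathbb P_h(\cdot|x,a)$, all draws being
independent, and use $X_t$ as the next state at the $t$th visit. This does not
change the law of the trajectory. Let
$\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ be the weight of the $i$th
target in an entry that has been updated $t\ge1$ times in the frame. These
weights sum to one, because $\alpha_1=1$.

Let $\mathcal E$ be the event that the following inequalities hold, where $f$
ranges over $V^{\pi^*},W^{\pi^*},V^{\pi^\circ},W^{\pi^\circ}$:
\begin{align}
\sum_{i=1}^t\alpha_t^if_{h+1}(X_i)&\ge\mathbb P_hf_{h+1}(x,a)-b_t
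 &&\text{for every list and every }1\le t\le n,\label{eq:E1}\\
\frac1n\sum_{k\in T}f_1(x_{k,1})&\ge\E[f_1(x_1)]-\zeta
 &&\text{for every frame }T,\label{eq:E2}\\
\frac1K\sum_{k=1}^KW_1^{\pi_k}(x_{k,1})&\ge\frac1M\sum_{T=1}^MG_T-\zeta.
 \label{eq:E3}
\end{align}
Each is an instance of the Azuma--Hoeffding inequality, and a union bound gives
$\Pr(\mathcal E^c)\le K^{-15}$ (Lemma~\ref{le:event} in the appendix). By
\eqref{eq:par}, it follows that
\begin{equation}\label{eq:bad}
2H\Pr(\mathcal E^c)\le 2H/\eta\le\zeta.
\end{equation}

\subsection{Regret}

\subsubsection{Outline of the Regret Analysis}

Lemma~\ref{le:upper} bounds the frame averages $\bar Q_T$ and $\bar C_T$ from
above, and Lemma~\ref{le:lower} bounds $\bar Q_T+\lambda_T\bar C_T$ from below.
Together they give inequality \eqref{eq:key}, once for $\pi^*$ and once for
$\pi^\circ$. The regret bound comes from averaging these two inequalities.

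\subsubsection{Detailed Proof}

\begin{lemma}\label{le:upper}
On every sample path and in every frame,
\[
\bar Q_T\le R_T+\zeta,\qquad \bar C_T\le G_T+\zeta,\qquad |\Delta_T|\le2H.
\]
\end{lemma}

\begin{proof}
Table entries are always nonnegative, and they are at most $H$ when a frame
begins. Fix $(h,x,a)$ and suppose it is visited $N=N(x,a)$ times in the frame.
Let $q_t$ be the value of $Q_h(x,a)$ after $t$ updates, so that
$q_t=(1-\alpha_t)q_{t-1}+\alpha_ty_t$, where $y_t$ is the target. Multiplying by
$\eta+t$ and rearranging gives
\[
\eta q_{t-1}=(\eta+1)y_t+(\eta+t-1)q_{t-1}-(\eta+t)q_t.
\]
The last two terms telescope. Since $q_0\le H$ and $q_N\ge0$,
\begin{equation}\label{eq:tel}
\sum_{t=1}^Nq_{t-1}\le H+\Big(1+\frac1\eta\Big)\sum_{t=1}^Ny_t.
\end{equation}
Note that $q_{t-1}=Q_{k,h}(x_{k,h},a_{k,h})$, where $k$ is the episode of the
$t$th visit.

Put $\beta=H\sqrt{SA\iota}/\eta$. By \eqref{eq:par}, $HSA\le H\eta^2\le n\beta$.
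Also $b_t\le\frac H2\sqrt{\iota\eta/t}$, so by Cauchy--Schwarz the bonuses at
step $h$ add up to at most
\[
H\sqrt{\iota\eta}\sum_{x,a}\sqrt{N(x,a)}\le H\sqrt{\iota\eta SAn}=n\beta.
\]
Let $u_h$ and $\bar r_h$ be the frame averages of $Q_{k,h}(x_{k,h},a_{k,h})$ and
$r_h(x_{k,h},a_{k,h})$. Summing \eqref{eq:tel} over $(x,a)$ and dividing by $n$
yields
\[
u_h\le(1+1/\eta)(\bar r_h+u_{h+1}+2\beta),\qquad u_{H+1}=0.
\]
As $H\le\eta$, we have $(1+1/\eta)^H\le1+2H/\eta\le3$. Therefore
\[
\bar Q_T=u_1\le(1+2H/\eta)(R_T+2H\beta)\le R_T+2H^2/\eta+6H\beta
\le R_T+8H\beta\le R_T+\zeta.
\]
The same argument with $(C,g)$ in place of $(Q,r)$ gives
$\bar C_T\le G_T+\zeta$. Thus $\bar C_T$ and $\rho+8\zeta$ both lie in $[0,2H]$,
and so $|\Delta_T|\le2H$.
\end{proof}

\begin{lemma}\label{le:lower}
On $\mathcal E$, for every frame $T$ and each $\pi\in\{\pi^*,\pi^\circ\}$,
\[
\bar Q_T+\lambda_T\bar C_T\ge(v^\pi-\zeta)+\lambda_T(w^\pi-\zeta).
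\]
\end{lemma}

\begin{proof}
We show that the current tables and the current multiplier $\lambda$ satisfy
the invariant
\begin{equation}\label{eq:inv}
(Q_h-Q_h^\pi)(x,a)+\lambda\,(C_h-C_h^\pi)(x,a)\ge0\qquad\text{for all }(h,x,a).
\end{equation}
If \eqref{eq:inv} holds at the start of episode $k$, then, because $a_{k,h}$ is
greedy and a maximum is at least an average,
\begin{equation}\label{eq:greedy}
(Q_{k,h}+\lambda C_{k,h})(x_{k,h},a_{k,h})\ge(V_h^\pi+\lambda W_h^\pi)(x_{k,h}).
\end{equation}
This also holds for $h=H+1$, where both sides are zero. The invariant is true
initially, since all entries equal $H$. Suppose it has held so far, and
consider the next operation.

\emph{An update.} Suppose $(h,x,a)$ receives its $t$th update of the frame. The
multiplier is constant within the frame, so the new value of
$(Q_h+\lambda C_h)(x,a)$ is the $\alpha_t^i$-weighted average of the $t$
combined targets. By \eqref{eq:greedy} at step $h+1$, and because $b_i\ge b_t$
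for $i\le t$, this value is at least
\[
(r_h+\lambda g_h)(x,a)
+\sum_{i=1}^t\alpha_t^i\,(V_{h+1}^\pi+\lambda W_{h+1}^\pi)(X_i)+(1+\lambda)b_t.
\]
By \eqref{eq:E1} for $V^\pi$ and $W^\pi$, this is at least
$(Q_h^\pi+\lambda C_h^\pi)(x,a)$.

\emph{The end of a frame.} Entries that are reset to $H$ satisfy \eqref{eq:inv}
for every $\lambda\ge0$. For any other $(h,x,a)$, the entry $C_h(x,a)$ is
unchanged and lies in $[0,H]$, while $\lambda$ moves by at most $2H/\eta$ by
Lemma~\ref{le:upper}. So the second term of \eqref{eq:inv} falls by at most
$2H^2/\eta$. The first term rises by $2H^3\sqrt\iota/\eta$, which is larger.

Hence the invariant always holds. To finish, average \eqref{eq:greedy} with
$h=1$ over the frame and apply \eqref{eq:E2}.
\end{proof}

Substitute $\bar Q_T\le R_T+\zeta$ and $\bar C_T=\rho+8\zeta-\Delta_T$ into
Lemma~\ref{le:lower}. On $\mathcal E$, for every $T$ and each
$\pi\in\{\pi^*,\pi^\circ\}$, we obtain
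\begin{equation}\label{eq:key}
\boxed{\;v^\pi+\lambda_T\,(w^\pi-\rho-9\zeta+\Delta_T)\le R_T+2\zeta.\;}
\end{equation}

Let $\theta=9\zeta/\delta$, which lies in $(0,1)$. Average \eqref{eq:key} with
weight $1-\theta$ on $\pi^*$ and weight $\theta$ on $\pi^\circ$. The averaged
$w^\pi$ is at least $\rho+9\zeta$ and the averaged $v^\pi$ is at least
$v^*-\theta H$, so
\begin{equation}\label{eq:frame}
v^*-R_T\le\theta H+2\zeta-\lambda_T\Delta_T.
\end{equation}
Squaring \eqref{eq:queue} gives
$\lambda_{T+1}^2-\lambda_T^2\le2\lambda_T\Delta_T/\eta+4H^2/\eta^2$. Summing
over $T$ and using $\lambda_1=0$, we get
$-\frac1M\sum_T\lambda_T\Delta_T\le2H^2/\eta\le\zeta$. Thus \eqref{eq:frame}
implies that, on $\mathcal E$,
\[
\frac1M\sum_{T=1}^M(v^*-R_T)\le\frac{9H\zeta}{\delta}+3\zeta.
\]
The expectation of the left side is $\mathrm{Regret}(K)/K$, because
$V_1^{\pi_k}(x_{k,1})$ is the conditional mean of the reward collected in
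episode $k$. Outside $\mathcal E$ the left side is at most $H$. By
\eqref{eq:bad} and $\delta\le H$,
\[
\mathrm{Regret}(K)\le\Big(\frac{9H}{\delta}+4\Big)K\zeta
\le\frac{13H}{\delta}K\zeta=\frac{13}{\delta}H^4\sqrt{SA\iota^3}\,K^{0.8}.
\]

\subsection{Constraint Violation}

\subsubsection{Outline of the Constraint Violation Analysis}

Inequality \eqref{eq:key} for $\pi^\circ$ shows that the queue can grow only
while it is short. Its final length bounds $\sum_T\Delta_T$, and this sum bounds
the violation.

\subsubsection{Detailed Proof}

\begin{lemma}\label{le:queue}
On $\mathcal E$, we have $\lambda_T\le3H/\delta$ for all $1\le T\le M+1$.
\end{lemma}

\begin{proof}
We use induction, starting from $\lambda_1=0$. If $\Delta_T\le0$, then
$\lambda_{T+1}\le\lambda_T$. If $\Delta_T>0$, then \eqref{eq:key} for
$\pi^\circ$ gives $\lambda_T(\delta-9\zeta)\le H+2\zeta$. By \eqref{eq:par},
\[
\lambda_{T+1}\le\frac{H+2\zeta}{\delta-9\zeta}+\frac{2H}{\eta}
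\le\frac{18H}{7\delta}+\frac{H}{64\delta}\le\frac{3H}{\delta}.\qedhere
\]
\end{proof}

By \eqref{eq:queue}, $\Delta_T\le\eta(\lambda_{T+1}-\lambda_T)$, so
$\frac1M\sum_T\Delta_T\le\lambda_{M+1}/\eta$. By Lemma~\ref{le:upper},
$\rho-G_T\le\Delta_T-7\zeta$. Combining these with \eqref{eq:E3} and
Lemma~\ref{le:queue}, we find that on $\mathcal E$,
\begin{equation}\label{eq:viol}
\frac1K\sum_{k=1}^K\big(\rho-W_1^{\pi_k}(x_{k,1})\big)
\le\frac1M\sum_{T=1}^M\Delta_T-6\zeta\le\frac{3H}{\delta\eta}-6\zeta.
\end{equation}
Outside $\mathcal E$, the leftmost expression exceeds the rightmost by at most
$H+6\zeta\le2H$. Taking expectations and using \eqref{eq:bad} gives
\[
\mathrm{Violation}(K)\le K\Big(\frac{3H}{\delta\eta}-5\zeta\Big)
=\frac{3H}{\delta}K^{0.8}-5\sqrt{SAH^6\iota^3}\,K^{0.8}.
\]
Finally, if $K\ge e^{1/\delta}$, then $\iota\ge1/\delta$, so
$\zeta\ge H\iota/\eta\ge H/(\delta\eta)$. The last bound and the right side of
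\eqref{eq:viol} are then both negative. Since $\Pr(\mathcal E)\ge1-K^{-15}$,
Theorem~\ref{thm:main} is proved.\qed

\section{Conclusions}

Viewed one frame at a time, Triple-Q is a dual subgradient method whose error,
on a single event of high probability, is bounded in every frame. Inequality
\eqref{eq:key} expresses this fact, and the regret bound, the expected
violation bound and the high-probability guarantee all follow from it.

The proof also shows how much freedom there is in choosing $\epsilon$, since the
estimates in terms of $\zeta$ use only \eqref{eq:par}. Every $\epsilon$ with
$64H^2\sqrt{SA\iota}\,K^{-0.2}\le\epsilon\le\delta/2$ gives
\[
\mathrm{Regret}(K)\le\frac{13H}{8\delta}K\epsilon,\qquad
\mathrm{Violation}(K)\le\frac{3H}{\delta}K^{0.8}-\frac58K\epsilon.
\]

\begin{thebibliography}{99}

\bibitem{Alt99}
E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC,
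1999.

\bibitem{CCK23}
M.~Castiglioni, A.~Celli, and C.~Kroer. Online learning under budget and ROI
constraints via weak adaptivity. arXiv:2302.01203, 2023.

\bibitem{CL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{EMP20}
Y.~Efroni, S.~Mannor, and M.~Pirotta. Exploration-exploitation in constrained
MDPs. arXiv:2003.02189, 2020.

\bibitem{GSG23}
J.~Germano, F.~E. Stradi, G.~Genalti, M.~Castiglioni, A.~Marchesi, and
N.~Gatti. A best-of-both-worlds algorithm for constrained MDPs with long-term
constraints. arXiv:2304.14326, 2023.

\bibitem{GZS22}
A.~Ghosh, X.~Zhou, and N.~Shroff. Provably efficient model-free constrained RL
with linear function approximation. In \emph{NeurIPS}, 2022. arXiv:2206.11889.

\bibitem{JABJ18}
C.~Jin, Z.~Allen-Zhu, S.~Bubeck, and M.~I. Jordan. Is Q-learning provably
efficient? In \emph{NeurIPS}, 2018. arXiv:1807.03765.

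\bibitem{LS20}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge
University Press, 2020.

\bibitem{NO09}
A.~Nedi\'c and A.~Ozdaglar. Approximate primal solutions and rate analysis for
dual subgradient methods. \emph{SIAM Journal on Optimization},
19(4):1757--1780, 2009.

\bibitem{Nee10}
M.~J. Neely. \emph{Stochastic Network Optimization with Application to
Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{Nee16}
M.~J. Neely. Energy-aware wireless scheduling with near-optimal backlog and
convergence time tradeoffs. \emph{IEEE/ACM Transactions on Networking},
24(4):2223--2236, 2016.

\bibitem{NY17}
M.~J. Neely and H.~Yu. Online convex optimization with time-varying
constraints. arXiv:1702.04783, 2017.

\bibitem{WGSYZ23}
H.~Wei, A.~Ghosh, N.~Shroff, L.~Ying, and X.~Zhou. Provably efficient
model-free algorithms for non-stationary CMDPs. arXiv:2303.05733, 2023.

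\bibitem{WLY}
H.~Wei, X.~Liu, and L.~Ying. A provably-efficient model-free algorithm for
constrained Markov decision processes. arXiv:2106.01577, 2021. Conference
version: Triple-Q: A model-free algorithm for constrained reinforcement
learning with sublinear regret and zero constraint violation. In
\emph{AISTATS}, PMLR 151:3274--3307, 2022.

\end{thebibliography}

\appendix
\section{A Useful Lemma}

We use the Azuma--Hoeffding inequality \cite[Lemma A.7]{CL06} in the following
form. If $Y_1,\dots,Y_m\in[0,H]$ are adapted to a filtration $(\mathcal F_i)$
and $c_1,\dots,c_m>0$ are constants, then for $s>0$ and either choice of sign,
\[
\Pr\Big(\pm\sum_ic_i\big(Y_i-\E[Y_i|\mathcal F_{i-1}]\big)>s\Big)
\le\exp\Big(-\frac{2s^2}{H^2\sum_ic_i^2}\Big).
\]

\begin{lemma}\label{le:event}
$\Pr(\mathcal E^c)\le K^{-15}$.
\end{lemma}

\begin{proof}
If the weights $c_i$ sum to one and are at most $c$, then $\sum_ic_i^2\le c$. A
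one-sided deviation larger than $\frac H4\sqrt{\iota c}$ then has probability at
most $e^{-\iota/8}=(2SAH)^{-8}K^{-16}$. This applies to each inequality that
defines $\mathcal E$.
\begin{itemize}[leftmargin=*]
\item In \eqref{eq:E1} the samples are independent. We have
$(1-\alpha_t)\alpha_{t-1}=\frac{t-1}{\eta+t-1}\alpha_t\le\alpha_t$, so
$\alpha_t^i\le\alpha_t$ by induction on $t$. Take $c=\alpha_t$, for which
$\frac H4\sqrt{\iota c}=b_t$.
\item In \eqref{eq:E2} the initial states are independent. Take $c=1/n$, for
which $\frac H4\sqrt{\iota c}\le\zeta$ by \eqref{eq:par}.
\item In \eqref{eq:E3}, let $Y_k$ be the utility collected in episode $k$. Given
the earlier episodes and $x_{k,1}$, its mean is $W_1^{\pi_k}(x_{k,1})$. The
weights are $1/K$, so we may again take $c=1/n$.
\end{itemize}
There are $4SAHK+4M+1\le9SAHK$ inequalities, and
$9SAHK\,(2SAH)^{-8}K^{-16}\le K^{-15}$.
\end{proof}

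\end{document}
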